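# The cost of vector alignment in the spin groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairs of input and output spinors determine an element of $\mathrm{Spin}(n)$, represented by a $d\times d$ matrix with $d=2^{\lfloor n/2\rfloor}$. Sha recently gave a method which recovers this element from noiseless data of full rank in time polynomial in $d$, together with a local refinement toward the least squares solution. We determine how far such a method can be extended. Assuming the exponential time hypothesis, least squares alignment in $\mathrm{Spin}(n)$ or $\mathrm{Pin}(n)$ to accuracy $d^{-\beta}$, for any fixed $\beta>0$, has worst case complexity $d^{\Theta(\log d\log\log d)}$. The lower bound holds even when the input vectors are an orthonormal basis. We also locate the noise level at which polynomial time ends, up to a factor $\log n$. For isotropic inputs and accuracy $n^{-C}$, with $C$ a large constant, we give a polynomial time algorithm whenever the best fit has correlation at least $(\log n)/\sqrt n$ with the data. Under the same hypothesis, no polynomial time algorithm reaches correlation $o(1/\sqrt n)$.

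## 1. Introduction

A system of free fermions with $n$ Majorana modes evolves by a matrix $g\in\mathrm{Spin}(n)$. If a set of prepared states forms the columns of $X$, and the measured output amplitudes form the columns of $Y$, then the evolution is estimated by minimizing $\|gX-Y\|_F$ over the group. For $SO(n)$ and $U(n)$ in their defining representations, one singular value decomposition gives the minimizer [1, 2]. Since $\mathrm{Spin}(n)$ is compact and covers $SO(n)$ only twice, one might expect a similar algorithm for it.

Sha [3] carries out this reduction for noiseless data. His method (1) forms $g_0=YX^+$, (2) sends $g_0$ through the covering map, (3) aligns in $SO(n)$, and (4) lifts the result. It is exact on all of $\mathrm{Spin}(n)$ and $\mathrm{Pin}(n)$ when $X$ has full row rank. Under noise, [3] gives a first order error analysis and a Gauss–Newton refinement. This leaves open whether some efficient choice of starting point and refinement always reaches the least squares solution.

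In this work, we show that none does, assuming the exponential time hypothesis (ETH). First, we find the complexity of the problem up to a constant in the exponent (§2). It exceeds the cost of trying a bounded number of values for each of the $\binom n2$ parameters of the group. Second, we find how much noise a polynomial time algorithm can tolerate (§3). Table 1 collects the results, and §4 compares them with earlier work.

**Table 1.** Worst case cost for inputs of length polynomial in $d$. Here $\rho$ is the correlation of the best fit, Eq. (2.1). The lower bounds assume ETH.

| Inputs | Promise on $\rho$ | Accuracy | Time | Statement |
|---|---|---|---|---|
| arbitrary | none | $d^{-\beta}$ | $d^{O(\log d\log\log d)}$ | Theorem 2.1 |
| $X=I$ | none | $d^{-\beta}$ | $d^{\Omega(\log d\log\log d)}$ | Theorem 2.2 |
| full row rank | $\rho\ge1-d^{-2}$ | $d^{-5}$ | $d^{\Omega(\log d\log\log d)}$ | Corollary 2.3 |
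| isotropic | $\rho\ge(\log n)/\sqrt n$ | $n^{-C}$ | $d^{O(1)}$ | Theorem 3.1 |
| $X=I$ | $\rho\ge c/(K\sqrt n)$ | $n^{-C}$ | not $O(d^K)$ | Theorem 3.2 |

## 2. Least squares in the spin groups

Appendix A fixes the notation for Clifford algebras and states the results which we quote. All proofs are given in the Supplementary Material below.

### 2.1. Problem statement

Let $G$ be $\mathrm{Spin}(n)$ or $\mathrm{Pin}(n)$ in the spinor representation of [3], and let $X,Y$ be nonzero complex matrices of the same shape with $d$ rows. Since $g\in G$ is unitary, minimizing $\|gX-Y\|_F$ is equivalent to maximizing the correlation

$$
\operatorname{corr}(g)=\frac{\operatorname{Re}\operatorname{tr}\big((gX)^\dagger Y\big)}{\|X\|_F\|Y\|_F},\qquad \rho=\max_{g\in G}\operatorname{corr}(g).\tag{2.1}
$$

> *Least squares alignment to accuracy $\epsilon$.* Given $X$ and $Y$, find $g\in G$ with $\operatorname{corr}(g)\ge\rho-\epsilon$. Equivalently, $\|gX-Y\|_F^2$ must be within $2\epsilon\|X\|_F\|Y\|_F$ of its minimum.

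The entries have rational real and imaginary parts and are listed explicitly, so the input length $L$ is at least $d$. The output may be rounded to precision $\epsilon/d$. Algorithms are deterministic, and time counts bit operations. As in [3], the inputs are **isotropic** if $XX^\dagger$ is a multiple of $I$.

### 2.2. How much does the least squares solution cost?

The group has dimension $O(\log^2d)$, so a general method of real algebraic geometry gives a quasi-polynomial algorithm.

**Theorem 2.1 (Upper bound).** *For $0<\epsilon\le1/2$, least squares alignment in $G$ to accuracy $\epsilon$ can be solved in time $d^{O(\log d\log\log d)}\,(L\log(1/\epsilon))^{O(1)}$.*

In particular, the problem is not NP-hard unless all of NP has quasi-polynomial algorithms. Our main result is that this generic method is optimal, including the factor $\log\log d$.

**Theorem 2.2 (Lower bound).** *Assume ETH. For every $\beta>0$ there is $c>0$ such that no algorithm solves least squares alignment in $G$ to accuracy $d^{-\beta}$ in time $O(d^{\,c\log d\log\log d})$. This holds even if $X=I$ and the entries of $Y$ have $O(\log d)$ bits.*

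The proof has two steps. The first stores $\Omega(k^2\log k)$ Boolean variables in one element of $\mathrm{Spin}(k)$, and expresses clauses as linear equations in its spinor coordinates. Each parameter must hold $\Omega(\log k)$ bits, although the coordinates are Pfaffians, of degree at most one in each parameter. We therefore make groups of parameters run through permutations of $1,\dots,m$. The value of one parameter can then be read off from a multilinear polynomial in the *other* parameters of its group.

The second step is a linear function on $\mathrm{Spin}(4k)$ whose maximizers consist of four equal copies of an element of $\mathrm{Spin}(k)$. A small perturbation of this function measures the squared residual of the linear equations.

For anisotropic inputs, the same cost appears on almost noiseless data.

**Corollary 2.3 (Small noise).** *For $G=\mathrm{Spin}(n)$ and $\beta=5$, Theorem 2.2 also holds with the condition $X=I$ replaced by the conditions that $X$ has full row rank and $\|Y-X\|_F\le\|X\|_F/d$.*

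## 3. Behavior under noise

For isotropic inputs, the cost is governed by $\rho$. If $Y=g_*X+E$ with $E$ orthogonal to $g_*X$, then

$$\rho\ge\big(1+\|E\|_F^2/\|X\|_F^2\big)^{-1/2}.$$

A promise $\rho\ge\rho_0$ thus admits such noise up to about $1/\rho_0$ times the amplitude of the signal. The goal remains the least squares fit, which under adversarial noise need not be close to $g_*$.

### 3.1. A polynomial time regime

**Theorem 3.1 (Alignment at small correlation).** *Let $X$ be isotropic, and let $\rho_0,\epsilon\in(0,1/2]$ be given with $\rho\ge\rho_0$. Then least squares alignment in $G$ to accuracy $\epsilon$ can be solved in time*

$$
L^{O(1)}\exp\Big(O\big(\rho_0^{-2}\,[\log^2(1/\rho_0)+\log(1/\epsilon)]\big)\Big).
$$

*This is polynomial in $L$ for $\rho_0=(\log n)/\sqrt n$ and $\epsilon=n^{-C}$, for every fixed $C$.*

The algorithm adds one generator of the Clifford algebra at a time. It maintains a short list of group elements near which all good fits lie. At an approximate critical point, the covered rotation is close to a set described by few parameters, so each entry of the list can be improved by a small search. Corollary 2.3 shows that, under ETH, the assumption of isotropy cannot simply be dropped.

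### 3.2. Where does polynomial time end?

**Theorem 3.2 (Noise threshold).** *Assume ETH. There are constants $c,C>0$ such that, for every $K\ge1$, no algorithm solves least squares alignment in $G$ to accuracy $n^{-C}$ in time $O(d^K)$ on all inputs with $X=I$, entries of $O(\log d)$ bits, and*

$$\rho\ge\frac{c}{K\sqrt n}.$$

*In particular, no polynomial time algorithm achieves this accuracy under a promise $\rho\ge\rho_0(n)$ with $\rho_0(n)=o(1/\sqrt n)$.*

The hard instances have a degenerate global maximum at the identity, which a small perturbation splits into many competing maxima. The main work is to control the objective on the whole group while using only $O(K^2n)$ of the $2^{n-1}$ even coordinates.

## 4. Discussion

Baaijens and Draisma [4] study the nearest element of a matrix group through its number of critical points, and pose that counting problem for general representations. Shu [5] proves that the unbalanced Procrustes problem is NP-hard. There the number of unknowns is polynomial in the input length, whereas here it is polylogarithmic. Spinors have also been used to optimize functions which are linear in the covered rotation [6]. That is the Procrustes problem again, and it differs from Eq. (2.1), which is linear in $g$.

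The closest results concern the approximation of quantum states. Bakshi et al. [7] learn the closest product state on $n$ qubits in time $n^{\mathrm{poly}(1/\epsilon)}$ and prove NP-hardness at accuracy $1/\mathrm{poly}(n)$. Paul, Zhao and Dai [8] treat Slater determinants of $k$ particles in $m$ modes, and conditionally exclude time $f(k)m^{o(k)}$ for succinctly described inputs. Arulandu et al. [9] give an algorithm for bosonic Gaussian states at low fidelity. The lower bounds of [7, 8] allow time polynomial in the length of the full state vector, which is the input length in vector alignment. We know of no earlier superpolynomial lower bound for alignment in the spin groups.

Several ingredients come from this and other work.

- Extending a cover one site at a time, and bounding its size with a Gram matrix, is the strategy of [7]. Restriction to leading singular directions is used in [7, 8].
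- The penalized maximum in §S2.1 is a form of Ekeland's variational principle [10].
- Permutations are a standard source of the logarithmic factor in ETH lower bounds [11]. The graphs on which we place them are due to Alon, Moitra and Sudakov [12].
- Squaring a spinor to obtain a linear function with many maximizers is familiar from calibrated geometry [13].

## 5. Conclusion

Under ETH, the exact recovery method of [3] has no polynomial time extension to least squares alignment in the spin groups. The worst case cost is $d^{\Theta(\log d\log\log d)}$. For isotropic inputs and accuracy $n^{-C}$, polynomial time ends at a correlation between $1/\sqrt n$ and $(\log n)/\sqrt n$, up to constants.

Three questions remain. First, the factor $\log n$ in the threshold has not been removed. Second, our bounds on the cost do not match at intermediate correlations such as $\rho=1/n$. Third, our hard instances use adversarial noise, and Gaussian noise may allow much smaller correlations.

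## Appendix A. Background

### A.1. Clifford algebras and the covering map

The real **Clifford algebra** $\mathrm{Cl}_n$ has anticommuting generators $\gamma_1,\dots,\gamma_n$ with $\gamma_a^2=1$ [14]. We identify their span with $\mathbb R^n$, and $\mathrm{Cl}_n$ as a vector space with the exterior algebra. The ordered products $\gamma_S$, for $S\subseteq[n]$, are declared orthonormal. We write $|x|$ for the norm and $x_\emptyset=\langle1,x\rangle$. The degree operator is $\mathcal N\gamma_S=|S|\gamma_S$, and $\alpha=(-1)^{\mathcal N}$.

The products of unit vectors form $\mathrm{Pin}(n)$, and the even products form $\mathrm{Spin}(n)$. They act isometrically on $\mathrm{Cl}_n$ by multiplication on either side. The formula $R(g)u=\alpha(g)ug^{-1}$ defines a homomorphism onto $O(n)$ with kernel $\pm1$.

In the spinor representation, the $\gamma_a$ are Hermitian, and $\langle x,x'\rangle=d^{-1}\operatorname{Re}\operatorname{tr}(x^\dagger x')$ for even $x,x'$. For $\mathrm{Pin}(n)$, the representation in [3] has $d=2^{\lfloor(n+1)/2\rfloor}$, and the formula holds for all $x,x'$. Put

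$$\mu(y)=\max_{g\in\mathrm{Pin}(n)}\langle y,g\rangle .$$

If $y\ne0$ is even, the maximum is attained in $\mathrm{Spin}(n)$. The instance with $X=I$ and $Y$ the matrix of $y$ then has $\operatorname{corr}(g)=\langle y,g\rangle/|y|$ and $\rho=\mu(y)/|y|$, for either group.

The normal form of an orthogonal matrix gives

$$
g=\pm u^\kappa\prod_i(\cos\theta_i+\sin\theta_i\,\xi_i),\qquad\kappa\in\{0,1\},\quad|\theta_i|\le\pi/2.\tag{A.1}
$$

Here the $\xi_i$ are the unit bivectors of mutually orthogonal planes, and, if $\kappa=1$, $u$ is a unit vector orthogonal to them. The distance $\Delta(g,h)=\|R(g)-R(h)\|_F$ is invariant under multiplication on either side, and

$$\Delta(g,1)^2=4\kappa+8\sum_i\sin^2\theta_i.\tag{A.2}$$

Apply Eq. (A.1) to $h^{-1}g$. For $\kappa=0$, use $1-\prod\cos\theta_i\le\sum\sin^2\theta_i$ and $\|e^{\theta\xi}-I\|_2\le|\theta|$. For $\kappa=1$, use $\Delta\ge2$. In both cases there is a sign $\zeta$ with

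$$|g-\zeta h|\le\Delta(g,h),\qquad\|g-\zeta h\|_2\le\sqrt n\,\Delta(g,h).\tag{A.3}$$

### A.2. Pfaffian coordinates and slices

If $g_\emptyset\neq0$, put $\lambda_i=\tan\theta_i$ and $A=\sum_i\lambda_i\xi_i=\sum_{a<b}A_{ab}\gamma_a\gamma_b$. With $A^{[j]}=A^{\wedge j}/j!$,

$$
g=g_\emptyset\sum_{j\ge0}A^{[j]},\qquad g_\emptyset^{-2}=\sum_{j\ge0}|A^{[j]}|^2=\prod_i(1+\lambda_i^2).\tag{A.4}
$$

Every bivector $A$ occurs, and these elements are dense in $\mathrm{Spin}(n)$. The number $|A^{[j]}|^2$ is the $j$th elementary symmetric function of the $\lambda_i^2$. The coefficient of $\gamma_S$ in $\sum_jA^{[j]}$ is the Pfaffian of $A$ on $S$, a signed sum over the pairings of $S$.

**Lemma A.1 (Slices).** *For $n\ge2$, every $g\in\mathrm{Pin}(n)$ can be written as $g=\cos\theta\,h_0+\sin\theta\,h_1\gamma_n$ with $h_0,h_1\in\mathrm{Pin}(n-1)$, where $\Delta(g,h_0)$ and $\Delta(g,h_1\gamma_n)$ are at most $\sqrt8$.*

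*Proof.* Choose a unit vector $u\in\mathbb R^{n-1}$ and an angle $\theta$ so that the plane rotation covered by $q=\cos\theta+\sin\theta\,u\gamma_n$ takes $R(g)^{-1}\gamma_n$ to $\gamma_n$. Then $h_0=gq^{-1}$ covers a matrix fixing $\gamma_n$, so it lies in $\mathrm{Pin}(n-1)$. Take $h_1=h_0u$. Both $h_0^{-1}g$ and $(h_1\gamma_n)^{-1}g$ cover plane rotations, so Eq. (A.2) gives the bounds. ∎

In particular, $\mu(y)$ does not change when unused generators are added.

### A.3. Quoted results

**ETH** states that 3-SAT on $N$ variables has no $O(2^{sN})$ algorithm for some $s>0$. By the sparsification lemma [15] and the standard linear size reduction, it implies the same for 1-in-3-SAT with at most $N$ variables and at most $N$ clauses. Below, a *formula* is such an instance. It is satisfied when each clause has exactly one true literal.

A matching in a graph is **induced** if no other edge joins two of its vertices. We use [12, Theorem 2.6 and the remark after it], with isolated vertices added, in the following form. There is $c_0>0$ such that, for all large $k$, some graph on $k$ vertices has at least $c_0k^2$ edges, partitioned into induced matchings of size at least $2\sqrt k$.

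By [16], the solvability over $\mathbb R$ of $s$ polynomial equations and inequalities, of degree at most $D\ge2$ in $N$ variables with $L$-bit coefficients, can be decided in time $(sD)^{O(N)}L^{O(1)}$.

# Supplementary Material

## S1. Proofs for Section 2

### S1.1. The upper bound

*Proof of Theorem 2.1.* An orthogonal matrix is a product of at most $n$ reflections. After inserting factors $uu=1$ and adjusting one sign, every element of $\mathrm{Pin}(n)$ is a product of $n$ or $n+1$ unit vectors. The even length gives $\mathrm{Spin}(n)$.

The numerator of Eq. (2.1) thus becomes a rational polynomial of degree at most $n+1$ in at most $n(n+1)$ variables, subject to at most $n+1$ quadratic equations. Bisect first on its value and then on each variable, using [16]. There are $(n\log(1/\epsilon))^{O(1)}$ steps, each of cost $n^{O(n^2)}(L\log(1/\epsilon))^{O(1)}$. Finally, $n^{O(n^2)}=d^{O(\log d\log\log d)}$. ∎

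### S1.2. Linear equations on the spin group

**Lemma S1.** *There is $c_1>0$ with the following property for all large $k$. Given a formula with at most $c_1k^2\log k$ variables and clauses, one can compute in time $2^{O(k^2)}$ even elements $\ell_i\in\mathrm{Cl}_k$, with integer coefficients and $\sum_i|\ell_i|^2\le2^{k/2}$, such that:*

*(a) If the formula is satisfiable, some $q\in\mathrm{Spin}(k)$ has $q_\emptyset^4\ge1/2$ and $\langle\ell_i,q\rangle=0$ for all $i$.*

*(b) If some $q\in\mathrm{Spin}(k)$ has $q_\emptyset\ne0$ and $|\langle\ell_i,q\rangle|\le2^{-k}|q_\emptyset|$ for all $i$, the formula is satisfiable.*

*Proof.* Let $p$ be the largest power of two not exceeding $k^{1/4}$, and let $m=p^2$.

*The graph.* In a given graph on $[k]$, select edge-disjoint induced matchings of size $m$ greedily, by exhaustive search. For the graph of §A.3, this leaves fewer than $m$ edges in each of its matchings, and so uses at least half of all edges. Run the procedure on every graph on $[k]$, keep the outcome with the most matchings, and delete the unused edges. In time $2^{O(k^2)}$ we obtain a graph with at least $c_0k^2/2$ edges, partitioned into induced matchings $M$ of size $m$.

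*Storing bits.* A *labeling* assigns a value $x_e\in[m]$ to each edge, bijectively on each $M$. Identify $[m]$ with the plane $\mathbb F_p^2$. In each $M$, mark $m/2$ edges and give them slopes in $\mathbb F_p$, using each slope $p/2$ times. A marked edge with slope $s$ and value $(u,v)$ stores the $\log_2p$ bits of $v-su$.

Every choice of the stored bits is realized by a labeling. Indeed, the choice prescribes a line for each marked edge. A set of marked edges of $M$ with $j$ distinct slopes has at most $jp/2$ members, and their lines cover at least $jp-\binom j2\ge jp/2$ points. Hall's theorem gives distinct values on the prescribed lines, and the unmarked edges take the remaining values.

There are $\Omega(k^2\log k)$ stored bits. We use them as the variables of the formula.

*Polynomial equations.* With $\sigma_j$ the elementary symmetric polynomials, every labeling satisfies

$$\sigma_j\big((x_e)_{e\in M}\big)-\sigma_j(1,\dots,m)=0,\qquad1\le j\le m,\tag{S.1}$$

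for each $M$. For $e\in M$ and $v\in[m]$, the polynomial

$$\chi_{e,v}=\prod_{e'\in M\setminus\{e\}}(x_{e'}-v)\Big/\prod_{v'\in[m]\setminus\{v\}}(v'-v)$$

equals $1$ on labelings with $x_e=v$, and $0$ on all other labelings. Each literal is therefore a sum of such polynomials. A clause with literals $l_1,l_2,l_3$ becomes

$$(m-1)!\,(l_1+l_2+l_3-1)=0.\tag{S.2}$$

The left sides of Eqs. (S.1) and (S.2) are integer combinations of monomials $x_F=\prod_{e\in F}x_e$, with each $F$ contained in one matching. In each equation, the absolute values of the coefficients sum to at most $m^{O(m)}$.

*Linear equations.* In each left side, replace $x_F$ by $k^{2|F|}\prod_{ab\in F}\gamma_a\gamma_b$, with $a<b$ in each factor. This gives an element $\ell_i$. Also include $k^2\gamma_a\gamma_b$ for every nonedge $ab$. Then $\sum_i|\ell_i|^2\le k^{O(m)}=2^{o(k)}$.

Write $q$ as in Eq. (A.4), and put $x_{ab}=k^2A_{ab}$ for all pairs. The inner product of $q/q_\emptyset$ with the replacement of $x_F$ is the Pfaffian of $x$ on the vertices of $F$. Since $F$ is induced, this Pfaffian is $x_F$ plus terms which each contain a nonedge entry.

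*Part (a).* Take a labeling which stores a satisfying assignment, and put $x_{ab}=0$ on the nonedges. All the equations hold. Also $|A|^2\le1/(2k)$, so $q_\emptyset^4\ge e^{-2|A|^2}\ge1/2$.

*Part (b).* The nonedge entries are at most $2^{-k}$ in absolute value. For $|F|=2$, the two extra terms of the Pfaffian contain only nonedge entries. Hence Eq. (S.1) holds for $j=1,2$ up to $O(2^{-k})$. The identity $\sum_{e\in M}x_e^2=\sigma_1^2-2\sigma_2$ then gives $|x_e|\le m^2$.

It follows that every Pfaffian above is within $m^{O(m)}2^{-k}$ of its monomial. All of Eqs. (S.1) and (S.2) therefore hold up to $2^{-k+o(k)}$, and so

$$\Big|\prod_{e\in M}(x_e-v)\Big|\le2^{-k+o(k)}<4^{-m}\qquad\text{for each }v\in[m].$$

Thus each $v$ is within $1/4$ of some $x_e$, which matches $[m]$ bijectively with $M$. The other factors of the product have absolute value at least $3/4$, so this distance is in fact at most $2^{-k+o(k)}$. Rounding gives a labeling. At that labeling, the left side of each Eq. (S.2) is an integer of absolute value at most $2^{-k+o(k)}$, and hence vanishes. ∎

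### S1.3. Four equal copies

Let $n=4k$, and write the generators as $\gamma_{s,a}$ with $s\in[4]$ and $a\in[k]$. For $x\in\mathrm{Cl}_k$, let $x^{(s)}$ be its copy in the generators $\gamma_{s,a}$. For $q\in\mathrm{Pin}(k)$, put $\hat q=q^{(1)}q^{(2)}q^{(3)}q^{(4)}$, so that $R(\hat q)=I_4\otimes R(q)$.

**Lemma S2.** *For large $k$, there is an even $\Omega\in\mathrm{Cl}_n$, computable in time $2^{O(k)}$, with coefficients in $\frac1{12}\mathbb Z$ and $|\Omega|\le2^k$, such that:*

*(a) $\langle\Omega,g\rangle\le1$ on $\mathrm{Pin}(n)$, with equality at $\hat q$ for every $q\in\mathrm{Spin}(k)$.*

*(b) If $\langle\Omega,g\rangle=1-\eta^2$ with $0\le\eta\le n^{-2}$, then $|g-\hat q|=O(n\eta)$ for some $q\in\mathrm{Spin}(k)$.*

*Proof.* There are twelve ways $\pi$ to split $[4]$ into two ordered pairs. For each, the $2k$ matrices $i\gamma_{s,a}\gamma_{s',a}$ with $(s,s')\in\pi$ are commuting Hermitian involutions. The product of the projectors onto their $+1$ eigenspaces has trace $d/2^{2k}=1$. It therefore equals $v_\pi v_\pi^\dagger$ for a unit vector $v_\pi$. Define $\Omega$ by

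$$\langle\Omega,x\rangle=\frac1{12}\sum_\pi\operatorname{Re}\,v_\pi^\dagger xv_\pi.\tag{S.3}$$

The number $v_\pi^\dagger\gamma_Sv_\pi$ is $\pm1$ or $\pm i$ when $S$ is a union of the $2k$ pairs of indices, and is zero otherwise. This gives the claims on the coefficients and the norm. It is also clear that $|\langle\Omega,x\rangle|\le\|x\|_2$.

*Part (a).* For $(s,s')\in\pi$ we have $\gamma_{s',a}v_\pi=-i\gamma_{s,a}v_\pi$. Hence $(\gamma_{s,a}\gamma_{s,b}+\gamma_{s',a}\gamma_{s',b})v_\pi=0$ for $a\ne b$. Exponentiating gives $\hat qv_\pi=v_\pi$ for $q\in\mathrm{Spin}(k)$.

For an odd element $q=\gamma_1q'$, we get $\hat qv_\pi=\gamma_{1,1}\gamma_{2,1}\gamma_{3,1}\gamma_{4,1}v_\pi=\pm v_\pi$. The sign changes when one pair of $\pi$ is reversed, so $\langle\Omega,\hat q\rangle=0$ for odd $q$.

*Part (b).* Equation (S.3) gives $\|gv_\pi-v_\pi\|^2\le24\eta^2$ for every $\pi$. Associate with a vector $v$ the real antisymmetric $n\times n$ matrix with off-diagonal entries $iv^\dagger\gamma_a\gamma_bv$. For $v_\pi$, this matrix is

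$$J_\pi=\sum_{(s,s')\in\pi}K_{ss'}\otimes I_k,\qquad K_{ss'}=E_{ss'}-E_{s's},$$

where the $E_{ss'}$ are matrix units. For $gv_\pi$, it is $RJ_\pi R^T$ with $R=R(g)$. Hence $\|RJ_\pi-J_\pi R\|_F=O(n\eta)$.

Reversing one pair and subtracting gives the same commutator bound for each $K_{ss'}\otimes I_k$. For distinct indices, $K_{ss'}K_{s's''}=E_{ss''}$ and $E_{ss'}E_{s's}=E_{ss}$, so the bound holds for every $E_{ss'}\otimes I_k$.

Thus $R$ is within $O(n\eta)$ of $I_4\otimes R_{11}$, where $R_{11}$ is its first diagonal block. A nearest orthogonal matrix to $I_4\otimes R_{11}$ is $I_4\otimes R(q)$, with $R(q)$ a polar factor of $R_{11}$ and $q\in\mathrm{Pin}(k)$. Therefore $\Delta(g,\hat q)=O(n\eta)$.

By Eq. (A.3), there is a sign $\zeta$ with $|g-\zeta\hat q|=O(n\eta)$ and $\|g-\zeta\hat q\|_2=O(n^{-1/2})$. Then $\zeta\langle\Omega,\hat q\rangle=1-o(1)$, which forces $q$ to be even and $\zeta=1$. ∎

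### S1.4. The lower bound

*Proof of Theorem 2.2.* Given a formula with at most $N$ variables and clauses, choose the least $k$ with $c_1k^2\log k\ge N$. Put

$$w=4^{-k}-\sum_i\ell_i^{(1)}\ell_i^{(2)},\qquad y=\Omega+2^{-6k}w.$$

Then $|w|\le2^k$ and $|y|\le2^{k+1}$. For $q\in\mathrm{Spin}(k)$,

$$\langle w,\hat q\rangle=q_\emptyset^2\Big(4^{-k}q_\emptyset^2-\sum_i\langle\ell_i,q\rangle^2\Big).$$

If the formula is satisfiable, Lemmas S1(a) and S2(a) give $\mu(y)\ge1+2^{-8k-1}$.

If it is not, Lemma S1(b) gives $\langle w,\hat q\rangle\le0$ for all $q\in\mathrm{Spin}(k)$. Let $\langle\Omega,g\rangle=1-\eta^2$ with $\eta\ge0$. For $\eta>n^{-2}$, we have $\langle y,g\rangle\le1-n^{-4}+2^{-5k}<1$. Otherwise, Lemma S2(b) gives

$$\langle y,g\rangle\le1-\eta^2+O(n2^{-5k}\eta)\le1+O(n^22^{-10k}).$$

The bounds on $\mu(y)/|y|$ in the two cases are separated by at least $2^{-9k-3}$. Alignment to accuracy $2^{-10k}$ therefore decides the formula.

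Add unused generators until there are $Bk$ of them, where $B\ge\max(4,20/\beta)$ is a fixed even integer. This preserves $\mu(y)$ by Lemma A.1, and makes $d^{-\beta}\le2^{-10k}$. Take $X=I$ and let $Y$ be the matrix of $y$. Its entries have $O(k)$ bits.

The reduction takes time $2^{O(k^2)}=2^{o(N)}$, while $d^{\,c\log d\log\log d}=2^{O(cB^2N)}$. For small $c$, this contradicts ETH. ∎

*Proof of Corollary 2.3.* Keep $n=4k$, so that $d=4^k$. Let $V$ be the matrix whose columns are the twelve vectors $v_\pi$, and take

$$X=\big[\,V\ \ \ 2^{-3k}I\,\big],\qquad Y=\big[\,V\ \ \ 12\cdot2^{-3k}w/d\,\big].$$

Then $X$ has full row rank, and $\operatorname{Re}\operatorname{tr}((gX)^\dagger Y)=12\langle y,g\rangle$. Since $\|w\|_F\le d$, both $\|X\|_F^2$ and $\|Y\|_F^2$ are $12+o(1)$, and $\|Y-X\|_F\le2/d<\|X\|_F/d$. Accuracy $d^{-5}=2^{-10k}$ again decides the formula. Rounding the entries to $20k$ binary places preserves these properties. ∎

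## S2. Proofs for Section 3

### S2.1. The algorithm

Write $\operatorname{corr}(g)=\langle y,g\rangle$, with $y$ even when $G=\mathrm{Spin}(n)$. For isotropic $X$, the matrices $\gamma_SX/\|X\|_F$ involved are orthonormal, so $|y|\le1$ by Bessel's inequality.

For any $y\neq0$, call $g\in\mathrm{Pin}(n)$ **good** if $|\langle y,g\rangle|\ge\rho_0|y|$. Let $\Gamma$ be the antisymmetric matrix with $\Gamma_{ab}=\langle y,\gamma_a\gamma_bg\rangle$ for $a\ne b$, and put

$$\nu(g)=\|\Gamma\|_F/|\langle y,g\rangle|.$$

The least squares solution is good and has $\nu=0$. Multiplying both $y$ and $g$ on the left by a group element preserves goodness and $\nu$.

**Lemma S3 (Halving the distance).** *Given $y$, $h\in\mathrm{Pin}(n)$ and $r>0$, one can list $\exp(O((1+r^4)/\rho_0^2))$ elements, at polynomial cost each, with the following property. Every good $g$ with $\Delta(g,h)\le r$ and $\nu(g)\le r/100$ is within distance $r/2$ of the list.*

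*Proof.* We may assume $h=1$ and $|y|=1$. Put $\delta=1/100$, $f=\langle y,g\rangle$ and $R=R(g)$. Write

$$R=I+2K-2H,\qquad K=\tfrac14(R-R^T),\qquad H=\tfrac14(2I-R-R^T).$$

Then $\|K\|_F\le r$, $0\preceq H\preceq I$ and $\operatorname{tr}H\le r^2/4$.

*Linear formulas for $K$ and $H$.* The operators $\psi_a^\pm x=\frac12(\gamma_ax\pm\alpha(x)\gamma_a)$ are exterior multiplication by $\gamma_a$ and its adjoint. From $\alpha(g)\gamma_b=(R\gamma_b)g$ we get, for any vector $v$,

$$\psi_b^\pm g=\tfrac12\big((I\pm R)\gamma_b\big)g,\qquad\psi_a^+(vg)=\tfrac12\big(\gamma_av-v(R\gamma_a)\big)g.$$

Also $\langle y,uvg\rangle=u^T(fI+\Gamma)v$ for vectors $u,v$. The matrices $M^\pm_{ab}=\langle y,\psi_a^+\psi_b^\pm g\rangle$ therefore satisfy

$$M^\pm=\tfrac14\big[f(I-R^T)+(I+R^T)\Gamma\big](I\pm R).$$

It follows that

$$\|K-M^+/f\|_F\le\delta r,\qquad\|H-M^-/f\|_F\le\delta r.\tag{S.4}$$

*Reducing the dimension.* Regard the squared coefficients of $g$ as a probability distribution. By Eqs. (A.1) and (A.2), the degree has mean at most $r^2/4$ and variance at most $r^2/2$. Thus $|\mathcal Ng|\le r(1+r)$.

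Define linear maps, which depend only on $y$, by

$$(Tx)_{ab}=\langle y,\psi_a^+\psi_b^+(\mathcal N+2)^{-1}x\rangle,\qquad(T'x)_a=\langle y,\psi_a^+(\mathcal N+1)^{-1/2}x\rangle.$$

Since $\sum_a\psi_a^+\psi_a^-=\mathcal N$, both have Hilbert–Schmidt norm at most one. Their singular values beyond the first $m$ are thus at most $m^{-1/2}$. Take $m=\lceil9(1+r)^2/(\delta\rho_0)^2\rceil$.

Let $V$ be spanned by $T1$ and the first $m$ left singular vectors of $T$, or all of them if there are fewer. We have $M^+=T(\mathcal N+2)g$ and $|(\mathcal N+2)(g-g_\emptyset)|\le3|\mathcal Ng|$. Hence $M^+/f$ is within $\delta r$ of $V$, and $K$ is within $2\delta r$ of $V$. A $\delta r$-net of the ball of radius $r$ in $V$ has $e^{O(m)}$ points, and contains $K'$ with $\|K-K'\|_F\le3\delta r$.

Let $P$ project onto the first $m$ left singular vectors of $T'$, with the same convention. Column $b$ of $M^-$ is $T'(\mathcal N+1)^{1/2}\psi_b^-g$, and

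$$\sum_b|(\mathcal N+1)^{1/2}\psi_b^-g|^2=|\mathcal Ng|^2.$$

With Eq. (S.4), this gives $\|(I-P)H\|_F\le2\delta r$. By symmetry, $\|H-PHP\|_F\le4\delta r$.

Delete the eigenvalues of $PHP$ below $4\delta^2$. By the trace bound, this changes the matrix by at most $\delta r$ and leaves rank at most $s=\lceil r^2/\delta^2\rceil$. The result is $ZZ^T$, where $Z$ has $s$ columns in the range of $P$, with $\|Z\|_2\le1$ and $\|Z\|_F\le r$. A $\delta r$-net of such matrices has $e^{O(ms)}$ points, and contains $Z'$ with $\|H-Z'Z'^T\|_F\le7\delta r$. Both nets can be enumerated from cubic lattices, with the singular values of $Z'$ clipped at one.

*The list.* For every pair $(K',Z')$, list a lift of a nearest orthogonal matrix to $I+2K'-2Z'Z'^T$. For the pair found above, the latter matrix is within $20\delta r$ of $R$. The lift is then within $40\delta r=0.4r$ of $g$. Finally, $ms=O((1+r^4)/\rho_0^2)$. ∎

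Let $\mathrm{Refine}(y,\mathcal L,r,r')$ apply Lemma S3 to every element of a list $\mathcal L$, halve $r$, and repeat while $r>r'$. Any good $g$ with $\nu(g)\le r'/100$ which starts within $r$ of the list ends within $r'$ of it. The list grows by a factor

$$\exp\Big(O\big(\rho_0^{-2}[r^4+\log(2r/r')]\big)\Big).\tag{S.5}$$

To shorten the lists, we use the self-adjoint operators $D_h=h\,2^{-\mathcal N}h^{-1}$, in which $h$ acts by left multiplication.

**Lemma S4 (Testing and packing).** *For $g,h\in\mathrm{Pin}(n)$ and $\Delta=\Delta(g,h)$,*

$$|D_hy|\ge e^{-\Delta^2}|\langle y,g\rangle|,\qquad\|D_hD_g\|\le e^{-\Delta^2/40}.$$

*Proof.* Take $h=1$, and write $g$ as in Eq. (A.1). Then

$$|2^{\mathcal N}g|^2=4^\kappa\prod_i(1+15\sin^2\theta_i)\le e^{2\Delta^2}.$$

The first bound follows from $\langle y,g\rangle=\langle2^{-\mathcal N}y,2^{\mathcal N}g\rangle$.

The operator $2^{-\mathcal N}g\,2^{-\mathcal N}$ is a tensor product over the line of $u$, the planes of the $\xi_i$, and their orthogonal complement. If $\kappa=1$, the line contributes the norm $1/2\le e^{-1/10}$. A plane contributes the norm $1/4$ on its vectors. On the span of $1$ and $\xi_i$, it contributes

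$$\left\|\begin{pmatrix}\cos\theta_i&-\frac14\sin\theta_i\\ \frac14\sin\theta_i&\frac1{16}\cos\theta_i\end{pmatrix}\right\|_2\le\frac{17+15\cos\theta_i}{32}\le e^{-\sin^2\theta_i/5}.$$

The complement contributes one. Equation (A.2) gives the second bound. ∎

Put $\lambda=\ln(1/\rho_0)$, and define

$$r_1=801\sqrt\lambda,\qquad\rho_1=\tfrac12\rho_0e^{-r_1^2},\qquad r_2=\sqrt{40\ln(4/\rho_1^2)}.$$

Both radii are $O(\sqrt\lambda)$, and $1/\rho_1=e^{O(\lambda)}$.

> **Algorithm 1.** $\mathrm{Cover}(y)$, for $y\in\mathrm{Cl}_n$.
>
> 1. If $y=0$, return the empty list. If $n=1$, return $\{1,\gamma_1\}$.
> 2. Write $y=y_0+y_1\gamma_n$ with $y_0,y_1\in\mathrm{Cl}_{n-1}$. Set $\mathcal L\gets\mathrm{Cover}(y_0)\cup\mathrm{Cover}(y_1)\gamma_n$.
> 3. Set $\mathcal L\gets\mathrm{Refine}(y,\mathcal L,r_1+r_2+3,800\sqrt\lambda)$.
> 4. Discard every $h$ with $|D_hy|<\rho_1|y|$.
> 5. Return a maximal sublist with pairwise distances at least $r_2$.

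*Proof of Theorem 3.1.* We show by induction on $n$ that $\mathrm{Cover}(y)$ has at most $2/\rho_1^2$ elements, and that every good $g$ is within $r_1+r_2$ of it. Both claims are clear for $n=1$.

*Size.* Suppose the output has $M$ elements. The norm of $\sum_hD_h^2$ equals that of the block matrix $(D_hD_{h'})$. By Lemma S4, this is at most $1+M\rho_1^2/4$. By step 4, it is at least $M\rho_1^2$. Hence $M\le2/\rho_1^2$.

*Slicing.* For good $g$, Lemma A.1 and the Cauchy–Schwarz inequality give

$$\rho_0^2(|y_0|^2+|y_1|^2)\le\langle y_0,h_0\rangle^2+\langle y_1,h_1\rangle^2.$$

So some $h_i$ is good for a nonzero $y_i$. By induction, every good element is within $r_1+r_2+\sqrt8$ of the list in step 2.

*Restoring the radius.* Given a good $g$, let $g'$ maximize $|\langle y,g'\rangle|\,e^{-\Delta(g,g')^2}$ over $\mathrm{Pin}(n)$. Comparison with $g$ shows that $g'$ is good and that $\Delta(g,g')\le\sqrt\lambda$.

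Let $\Gamma$ be evaluated at $g'$, and consider the curve $\exp(\tau\sum_{a<b}\Gamma_{ab}\gamma_a\gamma_b)g'$. At $\tau=0$, the inner product with $y$ has derivative $\frac12\|\Gamma\|_F^2$, and the covered matrix has speed $2\|\Gamma\|_F$. Stationarity gives $\nu(g')\le8\Delta(g,g')\le8\sqrt\lambda$.

Step 3 therefore produces an element within $800\sqrt\lambda$ of $g'$, and hence within $r_1$ of $g$. It survives step 4 by Lemma S4. Step 5 adds at most $r_2$ to the distance, which completes the induction.

*Output and cost.* Compute $\mathrm{Refine}(y,\mathrm{Cover}(y),r_1+r_2,\epsilon/2)$. Among its elements in $G$ and their negatives, return the one of largest correlation. The least squares solution has $\nu=0$, so one entry is within $\epsilon/2$ of it. That entry has the same parity by Eq. (A.2), and Eq. (A.3) gives the required accuracy. There are fewer than $2^n\le2d^2$ recursive calls, so Eq. (S.5) gives the stated time.

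*Finite precision.* Each step leaves room for rounding: $0.4r$ against $r/2$, $\sqrt8$ against $3$, $\epsilon/2$ against $\epsilon$, and the constant factors in $\rho_1$ and $r_2$. We used only the residual bounds for the singular subspaces and the distance attained by the polar factor, so no spectral gaps are needed. Store list elements as normalized products of rational vectors. Then a number of bits polynomial in $L$, $\lambda$ and $\log(1/\epsilon)$ suffices. ∎

### S2.2. A degenerate maximum with few coefficients

Let $t$ be a large absolute constant which is a perfect square. Let $b\ge1$ be an integer, and let $p>\max(2t,b)$ be prime. Index the generators by the vertex set $\mathbb F_p^2\times[2t]$, so that $n=2tp^2$. For each of the $N=bp^2$ pairs $e=(u,\beta)\in\mathbb F_p^2\times[b]$, put

$$S_e=\{(u+j(\beta,\beta^2),\,j):j\in[2t]\}.$$

Each vertex lies in $b$ of these sets, and any two vertices of $S_e$ determine $e$.

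*Layer* $s\in[t]$ consists of the vertices with $j\in\{2s-1,2s\}$. Join the two vertices of $S_e$ in layer $s$ by an edge, and let $\gamma_{e,s}$ be the product of their generators.

The resulting graph has no 4-cycle. Such a cycle lies in one layer and gives $\beta_1+\beta_3=\beta_2+\beta_4$, together with the same equation for the squares. Then $\{\beta_1,\beta_3\}=\{\beta_2,\beta_4\}$, so two consecutive edges coincide. This is the classical Sidon property of the parabola.

The bivectors $\omega_e=t^{-1/2}\sum_s\gamma_{e,s}$ are orthonormal. Let $\Pi$ project onto their span. Split any bivector as $A=A(z)+A_\perp$, where $A(z)=\sum_ez_e\omega_e=\Pi A$. Define $y_*=1+y_4+y_8$ by

$$y_4=\frac1{t-1}\sum_e\sum_{s<s'}\gamma_{e,s}\gamma_{e,s'},$$

$$y_8=-\frac{1}{4t(t-1)(t-2)(t-3)}\sum_{e,e'}|S_e\cap S_{e'}|\sum_{s_1,\dots,s_4\ \mathrm{distinct}}\gamma_{e,s_1}\gamma_{e,s_2}\gamma_{e',s_3}\gamma_{e',s_4}.$$

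There are $O(bN)$ nonzero terms with bounded coefficients, and each monomial occurs a bounded number of times. Hence

$$|y_*|=O(b\sqrt n).\tag{S.6}$$

In the coordinates of Eq. (A.4), write

$$a_j=|A^{[j]}|,\quad D=\sum_ja_j^2,\quad P_2=\langle y_4,A^{[2]}\rangle,\quad P_4=\langle y_8,A^{[4]}\rangle.$$

Put $P=1+P_2+P_4$ and $Q=|A|^2-2P_2$. Then $\langle y_*,g\rangle=g_\emptyset P$ and $g_\emptyset^2=1/D$.

**Lemma S5 (Global control).** *For a sufficiently large absolute constant $t$, we have $\langle y_*,g\rangle\le1$ on $\mathrm{Pin}(n)$, and $Q\ge\frac12|A_\perp|^2$. If $\langle y_*,g\rangle=1-\eta$ with $\eta$ below an absolute constant, then $g_\emptyset>0$ and*

$$|A_\perp|^2+|A|^4=O(\eta).$$

*Proof.* In this proof, implied constants do not depend on $t$.

*The quadratic term.* Define a symmetric operator $B$ on bivectors by $\langle A,BA'\rangle=\langle y_4,A\wedge A'\rangle$, so that $P_2=\frac12\langle A,BA\rangle$. For fixed $e$, it acts on the span of the $\gamma_{e,s}$ as $(\mathbf 1\mathbf 1^T-I)/(t-1)$. Every pair of vertices which is not an edge lies in at most one monomial of $y_4$. Hence

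$$B=\Pi+B',\qquad B'\Pi=0,\qquad\|B'\|\le1/(t-1).$$

This gives $\|B\|\le1$ and $Q\ge\frac12|A_\perp|^2$.

Write $A=\lambda_1\xi_1+A'$ as in §A.2, with $|\lambda_1|$ largest. Since $\xi_1\wedge\xi_1=0$, we have $\langle\xi_1,B\xi_1\rangle=0$. Thus $|\Pi\xi_1|^2\le1/(t-1)$ and $|B\xi_1|^2\le2/(t-1)$. Moreover,

$$|P_2|\le|B\xi_1|\,|\lambda_1|\,|A'|+\tfrac12|A'|^2,$$

$$a_2^2=\lambda_1^2|A'|^2+\tfrac12\Big(|A'|^4-\sum_{i>1}\lambda_i^4\Big)\ge\tfrac12\big(\lambda_1^2|A'|^2+|A'|^4\big).$$

By the Cauchy–Schwarz inequality, for $t\ge41$,

$$P_2^2\le\Big(\frac12+\frac4{t-1}\Big)a_2^2\le0.6\,a_2^2.\tag{S.7}$$

*The quartic term.* We first show that, for arbitrary bivectors,

$$|\langle y_8,A_1\wedge A_2\wedge A_3\wedge A_4\rangle|\le O(1/t)\prod_j|A_j|.\tag{S.8}$$

Each term of $y_8$ has coefficient $O(t^{-3})$. Its inner product is a signed sum over the boundedly many ways to distribute its eight vertices in pairs among $A_1,\dots,A_4$. Fix one way, and fix $s_1,\dots,s_4$.

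Four of the vertices come from $S_e$ and four from $S_{e'}$, so the number of mixed pairs is $0$, $2$ or $4$. In each case, the four pairs split into two groups, each containing two vertices from $S_e$ and two from $S_{e'}$. The vertices of either group determine $(e,e')$.

Apply the Cauchy–Schwarz inequality to the two groups. The sum of absolute values over $(e,e')$ is then at most a product of four numbers $N_j(s,s')$. Here $N_j(s,s')$ is the Frobenius norm of the block of the antisymmetric matrix $A_j$ between the layers which contain its pair.

Now sum over $s_1,\dots,s_4$, dropping distinctness. Each index occurs twice, so the result is a product of traces of products of the symmetric $t\times t$ matrices $N_j$. A trace with one factor is at most $\sqrt t\,\|N_j\|_F$. A trace with several factors is at most the product of their Frobenius norms. Since $\|N_j\|_F=\sqrt2\,|A_j|$, the total is $O(t^2)\prod_j|A_j|$. This proves Eq. (S.8).

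Next, assign each term $\lambda_i\xi_i$ of $A$ independently and uniformly to one of four sums $A_1,\dots,A_4$. Then

$$\mathbb E[A_1\wedge A_2\wedge A_3\wedge A_4]=\frac{4!}{4^4}A^{[4]},\qquad\mathbb E\prod_j|A_j|^2=\frac{4!}{4^4}a_4^2.$$

Equation (S.8) and the Cauchy–Schwarz inequality give, for large $t$,

$$|P_4|\le a_4/10.\tag{S.9}$$

*Combining the bounds.* Expand $P^2$, and use Eqs. (S.7) and (S.9), together with $a_4\le a_2^2$ and $2a_2a_4\le a_2^2+a_4^2$. This gives

$$D-P^2\ge Z:=Q+\tfrac1{10}\sum_{j\ge2}a_j^2\ge0.$$

Since $|A|^2\le Q+2a_2$, we also have $D\le2+20Z$. Therefore

$$1-\langle y_*,g\rangle^2\ge\frac{Z}{2+20Z}.$$

An even element with $g_\emptyset=0$ is a limit of elements with $D\to\infty$, so it has $\langle y_*,g\rangle^2\le19/20$. Odd elements give zero. This proves $\langle y_*,g\rangle\le1$ on the whole group.

For small $\eta$, it follows that $g_\emptyset\ne0$ and $Z=O(\eta)$. Hence $|A_\perp|^2=O(\eta)$ and $|A|^2\le Q+2a_2=O(\sqrt\eta)$. Finally, $P>0$ by Eqs. (S.7) and (S.9), so $g_\emptyset>0$. ∎

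### S2.3. The noise threshold

*Proof of Theorem 3.2.* Take a formula with at most $N$ clauses whose variables are indexed by the pairs $e$. Represent true by $+1$ and false by $-1$, and put

$$\Psi(x)=\sum_e(x_e^2-1)^2+\sum_{\text{clauses}}(\pm x_e\pm x_{e'}\pm x_{e''}+1)^2,$$

with the signs of the literals. If the formula is satisfiable, $\Psi$ vanishes at a sign vector. Otherwise $\Psi\ge1/100$ on $\mathbb R^N$, since the signs of any point with a smaller value would satisfy every clause.

*The perturbation.* Let $\sigma=n^{-C_0}$, with the absolute constant $C_0$ chosen below. The notation $O^*$ hides a fixed power of $n$, independent of $C_0$ and $b$. Put

$$F(z)=\frac18\big(|z|^2-N\sigma^2\big)^2+\frac{\sigma^4}{4t}\Psi(z/\sigma)=\frac18|z|^4+\frac1{4t}\sum_ez_e^4+F_2(z).$$

The polynomial $F_2$ has degree at most two, and its coefficients in degree $j$ are $O^*(\sigma^{4-j})$.

Obtain $w\in\mathrm{Cl}_n$ from $-F_2$ by replacing each linear monomial $z_e$ by $\omega_e$, and each quadratic monomial $z_ez_{e'}$ by $t\,\gamma_{e,1}\gamma_{e',2}$. The polynomial $W(A)=\langle w,\sum_jA^{[j]}\rangle$ then satisfies $W(A(z))=-F_2(z)$. Set $y=y_*+w$.

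*Location of the maximum.* A maximizer $g$ has $\langle y,g\rangle\ge y_\emptyset=1-O^*(\sigma^4)$. Since $|w|=O^*(\sigma^2)$, Lemma S5 applies when $C_0$ is large. It gives $g_\emptyset>0$ and

$$|A_\perp|^2+|A|^4=O^*\big(\sigma^2|A|^2+\sigma^3|A|+\sigma^4\big).$$

Consequently,

$$|A|=O^*(\sigma),\qquad|A_\perp|=O^*(\sigma^2).\tag{S.10}$$

*Value of the maximum.* The graph has no 4-cycle, so any four vertices carry at most one perfect matching. At $A=A(z)$, the quantity $a_2^2$ is therefore the sum, over pairs of disjoint edges, of the products of their squared coefficients. With $U=t^{-2}\sum_{e,e'}|S_e\cap S_{e'}|z_e^2z_{e'}^2$, this gives

$$a_2^2=\frac12|z|^4-\frac12U+\frac1{2t}\sum_ez_e^4,\qquad P_4=-\frac14U.\tag{S.11}$$

The second identity holds because edges in distinct layers form an induced matching.

For general small $A$, expanding the square root gives

$$P-\sqrt D=-\tfrac12Q+\big(P_4-\tfrac12a_2^2+\tfrac18|A|^4\big)+O(|A|^6).$$

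In the region (S.10), replacing $A$ by $A(z)$ changes the quartic bracket, and also $W$, by $O^*(\sigma^5)$. By Eq. (S.11), the terms containing $U$ cancel, and the bracket becomes $-\frac18|z|^4-\frac1{4t}\sum_ez_e^4$. Hence, throughout that region and for $g_\emptyset>0$,

$$\langle y,g\rangle=\frac{P+W}{\sqrt D}=1-\tfrac12Q-F(z)+O^*(\sigma^5).$$

If the formula has a satisfying assignment $x$, take $A=A(\sigma x)$. Then $Q=F=0$, and $\mu(y)\ge1-O^*(\sigma^5)$. If it has none, then $Q\ge0$ gives

$$\mu(y)\le1-\frac{\sigma^4}{400t}+O^*(\sigma^5).$$

Fix the integer $C_0$ so that these bounds are separated by $\sigma^4/(800t)$ for large $n$.

*The reduction.* Take $X=I$, and let $Y$ be the matrix of $y$. Its entries have $O(\log n)$ bits. In both cases $\mu(y)\ge1/2$, so Eq. (S.6) gives $\rho=\Omega(1/(b\sqrt n))$. Alignment to accuracy $n^{-C}$, for an absolute constant $C$, decides the formula.

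Finally, let a formula have at most $N_0$ variables and clauses, with $N_0$ large. Choose the least admissible prime $p$ with $bp^2\ge N_0$, and add unused variables. By Bertrand's postulate, $n=O(N_0/b)$. The reduction, followed by an $O(d^K)$ algorithm, takes time $2^{O(KN_0/b)}$. For $b=\lceil C_1K\rceil$ with a sufficiently large constant $C_1$, this contradicts ETH. All these instances have $\rho\ge c/(K\sqrt n)$ for a constant $c>0$ independent of $K$. ∎
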